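# Optimal Targeted Attacks on Non-interactive Subset-Sum Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator publishes an object from which subset sums of a private $n$-bit database can be estimated. How much work does it take to learn the bit of one chosen person? Dwork and Yekhanin gave an attack whose cost is independent of $n$ and which tolerates arbitrary errors on almost half of the queries. It needs weighted queries, and the noise on the remaining answers must be smaller than the weights.

We remove both restrictions for non-interactive releases. Suppose that a $1/2+\epsilon$ fraction of all subset sums are answered to within $\Delta\ge1$. We show that every bit outside a fixed set of $O(\Delta^2/\epsilon^2)$ positions can be recovered, with probability $0.9$, from $O(\Delta^2+\epsilon^{-2})$ queries. For $\epsilon\le1/4$ and large $n$, both bounds are optimal up to constant factors. A variant attains the query bound in running time as well, up to a factor logarithmic in $\Delta$. When only an $\alpha\le1/2$ fraction of the answers are accurate, we obtain a list-decoding attack with $O(\alpha^{-3})$ candidates. Its cost is again independent of $n$, although its running time is quasi-polynomial in $\Delta/\alpha$.

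## 1 Introduction

Statistical agencies often prefer to publish once, releasing a table or a synthetic data set that analysts can consult freely. Such a release is seldom accurate on every question. A realistic promise is that most answers are roughly right, with no guarantee on the rest.

Dinur and Nissim [4] showed that accuracy has a price. If all subset sums of an $n$-bit database are reported to within $o(\sqrt n)$, then almost all of the database can be reconstructed. Their attack works on the database as a whole, and its cost grows with $n$. An adversary, however, may care about only one person in a very large population.

Dwork and Yekhanin [6] showed that such an adversary can sometimes succeed at a cost independent of the population, even when nearly half of the answers are arbitrary. Their interpolation attack uses queries with integer weights below a prime $p$, and requires the noise on the good answers to be well below $p$. The noise is thus smaller than the effect that a single record can have on an answer, whereas a curator who adds noise for privacy will add more than that. They identify this as the weakest aspect of their result.

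In this paper we show that larger noise does not prevent targeted attacks, and we determine how much it slows them down.

### 1.1 Results and Earlier Work

Throughout, a release is a fixed function from subsets to real answers, and accuracy is measured over a uniformly random subset. We do not treat stateful curators, some of which are covered by [6].

Our first result concerns releases that are accurate to within $\Delta\ge1$ on a $1/2+\epsilon$ fraction of the subsets. Every such release has an exceptional set of $O(\Delta^2/\epsilon^2)$ records. Given any set $T$ of targets, our attack makes $O(\Delta^2+|T|+\epsilon^{-2}\log 2\Delta)$ queries, runs in nearly the same time, and recovers each non-exceptional target with probability $0.9$. After a start-up cost independent of $n$, each further target costs a constant number of queries.

Our second result concerns releases that are accurate on only an $\alpha\le 1/2$ fraction of the subsets. Such a release may fit several unrelated databases. With $(\Delta^2+|T|)\,\alpha^{-O(1)}$ queries, and time quasi-polynomial in $\Delta/\alpha$ per target, we produce $O(\alpha^{-3})$ candidates for the bits in $T$. With probability $0.9$, one of them is right on 99% of the targets outside an exceptional set of size $\Delta^2\alpha^{-O(1)}$.

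Our third result removes the logarithm from the first query bound, at the price of quasi-polynomial time. It also shows that, for $\epsilon\le1/4$ and large $n$, every single-target attack has $\Omega(\Delta^2/\epsilon^2)$ exceptions, and one that succeeds on most targets needs $\Omega(\Delta^2+\epsilon^{-2})$ queries.

The difficulty lies in the combination of the two kinds of error. If every answer is accurate, one can average the differences between queries that differ only in the target record. Now let $\Delta$ be an integer, and consider a curator who rounds each sum down to a multiple of $\Delta$, but answers wildly when the sum is already a multiple. On a database with many ones, only about $1/\Delta$ of the answers are wild. Yet any two accurate answers to neighboring queries are equal.

The closest earlier result is the interpolation attack of [6]. For a prime $p\ge\max(20/\epsilon^2,15\Delta/\epsilon)$ it makes $O(p)$ weighted queries and runs in time $O(p^4)$. It has no exceptional records, which is impossible in our setting. Three other lines of work are related.

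- Dwork, McSherry and Talwar [5] tolerate about a $0.239$ fraction of wild answers to Gaussian queries. List-decodable regression [10, 14] tolerates a $1-\alpha$ fraction in time $n^{\mathrm{poly}(1/\alpha)}$. These methods recover the entire vector and need $\Omega(n)$ answers.
- Haitner, Mazor, Silbak and Tsfadia [9] handle accurate fractions as small as $300\Delta/\sqrt n$. Their adversary is given every bit except the target, and makes $\tilde O(n^3)$ queries.
- Goldreich and Levin [8] locally list-decode linear functions modulo two. Amireddy et al. [2] locally correct and list-correct linear functions on the cube over any Abelian group. Both require the good answers to be exact.

Our attacks hash a small random part of the records into $O(\log 2\Delta)$ signed buckets (more when $\alpha$ is small). They first estimate the bucket sums. They then compare queries that differ on whole buckets as well as on the targets, and subtract the contribution of the buckets. We show that the bias that remains is controlled by a noisy influence, which can be large for only a few records.

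Several ingredients are borrowed. Subcubes defined by signed hashing appear in [2], $\ell_1$ decoding in [5], and medians in approximate self-correction in [7]. Estimating Fourier weight from pairs of queries is due to [8, 11], and detecting approximate information through characters is familiar from [1]. The last step of our first attack is a randomized form of the Fourier attack of [6].

## 2 Preliminaries

A database is a string $d\in\{0,1\}^n$. We encode a subset $\{j:q_j=1\}$ by $q\in\{\pm1\}^n$, so the true answer is $a(q)=\sum_j d_j(1+q_j)/2$. Points of a cube are drawn uniformly unless stated otherwise, $\|\cdot\|$ is the Euclidean or $L_2$ norm, and $\iota=\sqrt{-1}$.

**Definition 1.** *A release is a function $f:\{\pm1\}^n\to\mathbb R$. Its error is $r=f-a$. It is $(\Delta,\alpha)$-accurate for $d$ if $\Pr_q[|r(q)|\le\Delta]\ge\alpha$.*

The release may be produced by any randomized procedure. Our results apply to every accurate outcome.

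**Definition 2.** *A targeted attack receives the accuracy parameters, a nonempty set $T\subseteq[n]$, and oracle access to $f$, and outputs a bit for each $i\in T$. It has at most $s$ exceptions if the following holds. For every $d$ and every $f$ accurate for $d$, there is a set $B$ with $|B|\le s$ such that, for every $T$ and every $i\in T\setminus B$, the output for $i$ equals $d_i$ with probability at least $0.9$.*

Note that $B$ depends neither on the targets nor on the coins of the attack. As in [6], running time counts the processing of the answers and not the writing of the queries. Arithmetic operations and trigonometric functions have unit cost. All our attacks are non-adaptive. We have not optimized constants, and we fix $\delta=10^{-4}$.

## 3 Median Attack: $(1/2-\epsilon)$ Fraction of Wild Answers, Running Time Nearly Linear in the Number of Queries

This section proves our main theorem.

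**Theorem 1.** *Let $\Delta\ge1$ and $0<\epsilon\le1/2$. There is a targeted attack on $(\Delta,1/2+\epsilon)$-accurate releases that has $O(\Delta^2/\epsilon^2)$ exceptions, makes $O(\Delta^2+|T|+\epsilon^{-2}\log2\Delta)$ queries, and runs in time $O((\Delta^2+|T|+\epsilon^{-2})\log2\Delta)$.*

Since $B$ is fixed, a majority vote over $O(\log(2|T|/\eta))$ independent runs recovers all of $T\setminus B$ with probability $1-\eta$. Taking $T=[n]$ gives the following.

**Corollary 1.** *Fix $\epsilon>0$ and let $1\le\Delta=o(\sqrt n)$. From a $(\Delta,1/2+\epsilon)$-accurate release one can recover all but $O(\Delta^2)=o(n)$ bits, with negligible failure probability, in time $n\,\mathrm{polylog}(n)$.*

The proofs of our attacks use $d_j\in\{0,1\}$ only for $j\in T$, so the other entries may be arbitrary reals. They therefore also cover queries with weights uniform in $\{0,\dots,2^\ell-1\}$. Writing the weights in binary and dividing the answers by $2^{\ell-1}$ reduces that case to subset sums with noise $\max(1,\Delta/2^{\ell-1})$.

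### 3.1 Fourier and Frame Preliminaries

For a complex function $g$ on a cube, write $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(q)=\prod_{j\in S}q_j$ (see [13]). Put
$$\partial_ig=\sum_{S\ni i}\hat g(S)\chi_{S\setminus\{i\}},\qquad U_\rho g=\sum_S\rho^{|S|}\hat g(S)\chi_S .$$
Fix $0<\gamma\le1/2$ and define the noisy influence
$$\mathrm{Inf}_i(g)=\sum_{S\ni i}(1-\gamma/2)^{|S|-1}|\hat g(S)|^2 .$$
For $0\le\rho<1$ and integers $s\ge1$ we have $s\rho^{s-1}\le1/(1-\rho)$. Parseval's identity therefore gives, for $|g|\le1$,
$$\sum_i\mathrm{Inf}_i(g)\le2/\gamma. \tag{1}$$

A *frame* with $k$ buckets assigns to each $j\in[n]$, independently, a uniform sign $\sigma_j$ and an independent label $h(j)$. The label is $0$ with probability $1-\gamma$, and is otherwise uniform in $[k]$.

Let $G\subseteq[n]$. For $z=(c,u)\in\{\pm1\}^k\times\{\pm1\}^G$ and $x\in\{\pm1\}^n$, define a query by
$$q^G(z,x)_j=\begin{cases}u_j,&j\in G;\\ \sigma_jc_{h(j)},&j\notin G,\ h(j)\ne0;\\ x_j,&\text{otherwise.}\end{cases}$$
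The *bucket sums* are $y^G_b=\frac12\sum_{j\notin G,\,h(j)=b}\sigma_jd_j$ for $b\in[k]$. They satisfy
$$a(q^G(z,x))=\langle y^G,c\rangle+\tfrac12\langle d_G,u\rangle+A(x), \tag{2}$$
where $A(x)$ does not depend on $z$. When $G=\emptyset$ we write $q(c,x)$ and $y$.

Given $g$ on $\{\pm1\}^n$ and the set $G$, write $g_x(z)=g(q^G(z,x))$. For $i\in G$ let
$$J_i(g)=\mathbb E_x\|U_{1/2}\,\partial_ig_x\|^2,$$
where the derivative is taken in the variable $u_i$.

**Lemma 1.** *Let $|g|\le1$, and fix $G$.*

*(a) For every fixed $c$, $\ \mathbb E_{\rm frame}\,|\mathbb E_{u,x}\,g_x(c,u)-\mathbb Eg|^2\le\gamma$.*

*(b) For every $i\in G$, $\ \mathbb E_{\rm frame}\,J_i(g)\le\mathrm{Inf}_i(g)+\exp(-k/32)$.*

*Proof.* (a) Let $X=\{j\notin G:h(j)\ne0\}$. Averaging over $u$ and $x$ keeps exactly the characters with $S\subseteq X$. These are orthonormal as functions of $\sigma$. The left side therefore equals $\sum_{S\ne\emptyset}\Pr[S\subseteq X]\,|\hat g(S)|^2\le\gamma$.

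(b) Let $z,\tilde z$ be uniform, with independent coordinate pairs of correlation $1/4$. Put $q=q^G(z,x)$ and $\tilde q=q^G(\tilde z,x)$. Then $J_i(g)=\mathbb E[\partial_ig(q)\overline{\partial_ig(\tilde q)}]$.

Condition on $c,\tilde c$, set $\kappa=\langle c,\tilde c\rangle/k$, and average over everything else, including the frame. The pairs $(q_j,\tilde q_j)$ are independent and have uniform marginals. Their correlation $\rho_j$ is $1/4$ for $j\in G$, and $1-\gamma+\gamma\kappa$ otherwise. The conditional expectation is thus
$$\sum_{S\ni i}|\hat g(S)|^2\prod_{j\in S\setminus\{i\}}\rho_j .$$
This is always at most $1$. If $\kappa\le1/2$, then every $\rho_j$ lies in $[0,1-\gamma/2]$, and the sum is at most $\mathrm{Inf}_i(g)$. Hoeffding's inequality gives $\Pr[\kappa>1/2]\le\exp(-k/32)$. □

### 3.2 Reading a Bit from a Phase

This subsection serves all three attacks. Let $f$ be $(\Delta,\alpha)$-accurate with $0<\alpha\le1/2$, and set
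$$\beta=\frac{\alpha^2}{64},\qquad K=\Big\lceil\frac4\alpha\Big\rceil,\qquad W=\frac{10^4\Delta}{\beta^2},\qquad \Lambda=\Big\{\frac{l}{KW}:l=1,\dots,K-1\Big\}.$$
For a frequency $t\in\Lambda$ let $g^t(q)=\exp(\iota t\,r(q))$.

**Lemma 2.** *Some $t^*\in\Lambda$ satisfies $|\mathbb E g^{t^*}|\ge\alpha/4$.*

*Proof.* Consider the Fejér kernel
$$F(w)=\frac1{K^2}\Big|\sum_{l=0}^{K-1}\exp(\iota lw)\Big|^2=\frac1K+\sum_{l=1}^{K-1}\frac{2(K-l)}{K^2}\cos(lw).$$
It is nonnegative, and its coefficients sum to $1$. Since $\cos1>1/2$, we have $F(w)\ge1/2$ for $|w|\le1/K$. Hence
$$\alpha/2\le\mathbb E\,F\big(r/(KW)\big)\le\alpha/4+\max_{t\in\Lambda}|\mathbb Eg^t|.\qquad□$$

Fix such a $t^*$. Each attack chooses $\gamma\le\delta\alpha^2/256$ and a threshold $\zeta\in(0,1)$, and uses one frame with $k=\lceil32\ln(K/\zeta)\rceil$ buckets. Its exceptional set is
$$B=\Big\{i:\sum_{t\in\Lambda}\mathrm{Inf}_i(g^t)>\zeta\Big\},\qquad\text{so that}\quad |B|\le\frac{2K}{\gamma\zeta} \tag{3}$$
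by (1). The attack splits $T$ into $O(1+|T|/\Delta^2)$ *groups*, each of size at most $2\Delta^2$.

A *sample* for a group $G$, or for $G=\emptyset$, consists of independent $z=(c,u)$, $z'=(c',u')$ and $x$. It costs two queries. For $t\in\Lambda$ and $\theta\in\mathbb R^k$, its phase is
$$\Phi(t,\theta)=t\big[f(q^G(z,x))-f(q^G(z',x))\big]-\langle\theta,c-c'\rangle .$$
One should think of $\theta$ as a guess for $ty^G$. With the frame fixed, define
$$H^G(t,\theta)=\mathbb E\cos\Phi(t,\theta),\qquad \mu_i(t,\theta)=\mathbb E[u_i\sin\Phi(t,\theta)]\quad(i\in G).$$

Write $\|\lambda\|_{\sin}=(\sum_j\sin^2\lambda_j)^{1/2}$. This is at most $\|\lambda\|$. It obeys the triangle inequality because $|\sin(v+w)|\le|\sin v|+|\sin w|$.

**Lemma 3.** *Let $G$ be a group and $i\in G\setminus B$. With probability at least $1-4\delta$, the frame has all of the following properties.*

*(a) $\|y-y^G\|\le100\Delta$.*

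*(b) $H^G(t,\theta)\ge0$ for all $t$ and $\theta$. If $\theta$ is within Euclidean distance $\alpha/32$ of $t^*y^G+2\pi\mathbb Z^k$, then $H^G(t^*,\theta)\ge\beta$. The same holds with $\emptyset$ in place of $G$.*

*(c) For all $t\in\Lambda$ and all $\theta\in\mathbb R^k$,*
$$\big|\mu_i(t,\theta)-d_i\tan(t/2)\,H^G(t,\theta)\big|\le4\exp\big(2\|\theta-ty^G\|_{\sin}^2\big)\sqrt{2\zeta/\delta}.$$

*Proof.* By Markov's inequality, each of the following four events fails with probability at most $\delta$.

- Property (a) holds. Indeed, $\mathbb E\|y-y^G\|^2\le\gamma|G|/4\le\Delta^2$.
- The average $\mathbb E_{z,x}\,g^{t^*}_x(z)$ is within $\alpha/16$ of $\mathbb Eg^{t^*}$. This uses Lemma 1(a), Jensen's inequality over $c$, and $\gamma\le\delta\alpha^2/256$.
- The same is true with $\emptyset$ in place of $G$.
- $\sum_tJ_i(g^t)\le2\zeta/\delta$. By Lemma 1(b) and $i\notin B$, this sum has mean at most $\zeta+K\exp(-k/32)\le2\zeta$.

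Assume all four. Let $\varphi_x(z)=\exp\big(\iota tf(q^G(z,x))-\iota\langle\theta,c\rangle\big)$, and put $m_x=\mathbb E_z\varphi_x$ and $m_{x,i}=\mathbb E_z[u_i\varphi_x]$. Since $z$ and $z'$ are independent,
$$H^G=\mathbb E_x|m_x|^2,\qquad \mu_i=\mathrm{Im}\ \mathbb E_x[m_{x,i}\overline{m_x}]. \tag{4}$$
By (2), up to a unit factor that depends only on $x$ and cancels in (4),
$$\varphi_x(z)=g^t_x(z)\exp(\iota\langle\lambda,z\rangle),\qquad\text{where }\lambda=(ty^G-\theta,\ td_G/2).$$
The second block of $\lambda$ has norm at most $\Delta/W\le\alpha/32$.

(b) Nonnegativity follows from (4). For the lower bound, shift $\theta$ by an element of $2\pi\mathbb Z^k$ so that $\|\lambda\|\le\alpha/16$. Since $\mathbb E|\exp(\iota\langle\lambda,z\rangle)-1|\le\|\lambda\|$,
$$\sqrt{H^G}\ge\big|\mathbb E_{z,x}\,g^{t^*}_x(z)\exp(\iota\langle\lambda,z\rangle)\big|\ge\frac\alpha4-\frac\alpha{16}-\frac\alpha{16}=\sqrt\beta .$$
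The argument for $\emptyset$ is identical.

(c) Let $s=td_i/2$, and write $\exp(\iota\langle\lambda,z\rangle)=\exp(\iota su_i)\,\xi(z)$. Also write $g^t_x=g_0+u_i\,\partial_ig^t_x$. None of $\xi$, $g_0$ and $\partial_ig_x^t$ depends on $u_i$. With $P=\mathbb E_z[g_0\xi]$ and $Q=\mathbb E_z[\partial_ig^t_x\cdot\xi]$, averaging over $u_i$ gives
$$m_x=P\cos s+\iota Q\sin s,\qquad m_{x,i}=\iota P\sin s+Q\cos s .$$
Consequently
$$m_{x,i}=\iota\tan(s)\,m_x+Q/\cos s. \tag{5}$$
Cauchy–Schwarz in the Fourier basis gives $|Q|\le\|U_{1/2}\partial_ig^t_x\|\cdot\|U_2\xi\|$. As $\xi$ is a product of the factors $\cos\lambda_j+\iota z_j\sin\lambda_j$,
$$\|U_2\xi\|^2\le\prod_j(1+3\sin^2\lambda_j)\le\exp(3\|\lambda\|_{\sin}^2).$$
Substitute (5) into (4), and use $|m_x|\le1$ and $\cos s\ge1/2$. This yields
$$|\mu_i-\tan(s)H^G|\le2\exp\big(\tfrac32\|\lambda\|^2_{\sin}\big)\sqrt{J_i(g^t)} .$$
Finally, $\tan s=d_i\tan(t/2)$ and $\|\lambda\|_{\sin}^2\le\|\theta-ty^G\|_{\sin}^2+(\alpha/32)^2$. □

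Part (c) holds for all $\theta$ at once. We may therefore compute $\theta$ from the release itself, however its error is correlated with the curator's noise.

### 3.3 Estimating the Bucket Sums

Now let $f$ be $(\Delta,1/2+\epsilon)$-accurate. For $c\in\{\pm1\}^k$ and odd $N$, let $\mathrm{med}(c)$ be the median of
$$D(c,x)=\tfrac12\big[f(q(c,x))-f(q(-c,x))\big]$$
over $N$ independent choices of $x$.

Almost every one of these differences may involve a wild answer. The median is nevertheless accurate. The reason is that a given wild value is about equally likely to occur in either term, and it pushes the difference in opposite directions in the two cases.

**Lemma 4.** *For every fixed $c$, over the choice of the frame and of the $x$'s,*
$$\Pr\big[|\mathrm{med}(c)-\langle y,c\rangle|>\Delta\big]\le64\gamma/\epsilon^2+2\exp(-N\epsilon^2/2).$$

*Proof.* Let $p_\pm=\Pr_q[\pm r(q)>\Delta]$, so that $p_++p_-\le1/2-\epsilon$. Let $p_\pm(c)=\Pr_x[\pm r(q(c,x))>\Delta]$. By Lemma 1(a) and Chebyshev's inequality, except with probability $64\gamma/\epsilon^2$, all four numbers $p_\pm(c)$, $p_\pm(-c)$ are within $\epsilon/4$ of the corresponding $p_\pm$. Fix such a frame. By (2),
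$$D(c,x)-\langle y,c\rangle=\tfrac12\big[r(q(c,x))-r(q(-c,x))\big].$$
This exceeds $\Delta$ only if $r(q(c,x))>\Delta$ or $r(q(-c,x))<-\Delta$. The probability of that event is at most
$$p_+(c)+p_-(-c)\le1/2-\epsilon/2 .$$
Symmetrically, the quantity is below $-\Delta$ with probability at most $1/2-\epsilon/2$. Apply Hoeffding's inequality to each side. □

**Lemma 5.** *If $\gamma\le10^{-7}\epsilon^2$, then $O(k/\epsilon^2)$ queries and $O(k/\epsilon^2)+\mathrm{poly}(k)$ time suffice to find $\tilde y$ such that $\|\tilde y-y\|\le10\Delta$ with probability at least $0.99$.*

*Proof.* Take $m=10^8k$ independent points $c_1,\dots,c_m$, and the least odd $N\ge20/\epsilon^2$. Let $\tilde y$ minimize $\sum_j|\mathrm{med}(c_j)-\langle\tilde y,c_j\rangle|$. This is a linear program whose constraint matrix has entries in $\{0,\pm1\}$, so it can be solved in $\mathrm{poly}(k)$ arithmetic operations [15].

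Let $S=\{j:|\mathrm{med}(c_j)-\langle y,c_j\rangle|>\Delta\}$. Lemma 4 gives $\mathbb E|S|\le10^{-4}m$, so $|S|\le m/50$ except with probability $0.005$. Define
$$\Gamma(v)=\sum_{j\notin S}|\langle v,c_j\rangle|-\sum_{j\in S}|\langle v,c_j\rangle| .$$
By the triangle inequality, moving from $y$ to $y+v$ raises the objective by at least $\Gamma(v)-2\Delta m$. Hence $\Gamma(\tilde y-y)\le2\Delta m$. By homogeneity, it remains to show that $\Gamma(v)\ge m/5$ for all unit vectors $v$.

Let $\phi(w)=\min(|w|,4-|w|)$. This function is 1-Lipschitz and satisfies $\phi(w)\ge|w|-w^2/4$. By its definition,
$$\Gamma(v)\ge\sum_j\phi(\langle v,c_j\rangle)-4|S|.$$
For a unit vector $v$, the variable $w=\langle v,c\rangle$ has $\mathbb Ew^2=1$ and $\mathbb Ew^4\le3$. Hölder's inequality gives $\mathbb E|w|\ge1/\sqrt3$, and so $\mathbb E\phi(w)\ge0.32$.

The symmetrization and contraction inequalities for Rademacher averages [12] give
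$$\mathbb E\sup_{\|v\|\le1}\Big(\mathbb E_c\,\phi(\langle v,c\rangle)-\frac1m\sum_j\phi(\langle v,c_j\rangle)\Big)\le2\,\mathbb E\Big\|\frac1m\sum_jc_j\Big\|\le2\sqrt{k/m}.$$
The supremum is nonnegative, so it is at most $0.04$ except with probability $0.005$. When both events hold, $\Gamma(v)\ge(0.32-0.04-0.08)m=m/5$. □

### 3.4 The Attack

*Proof of Theorem 1.* Use Section 3.2 with $\alpha=1/2$, $\gamma=10^{-7}\epsilon^2$ and $\zeta=\zeta_0/\Delta^2$, where $\zeta_0$ is a small absolute constant. Then $K$ and $\beta$ are constants, $W=O(\Delta)$, and $k=O(\log2\Delta)$. By (3), $|B|=O(\Delta^2/\epsilon^2)$. Let $M=2^\nu=\Theta(\Delta^2)$, with a sufficiently large implied constant. The adversary proceeds as follows.

- It draws a frame and computes $\tilde y$ as in Lemma 5.
- For each group $G$ it draws independent uniform $w_j\in\mathbb Z_2^\nu$ and $\tau_j\in\{\pm1\}$, for $j\in G$. It takes one sample for each $p\in\mathbb Z_2^\nu$, with $u_j=\tau_j(-1)^{w_j\cdot p}$ and with fresh $c,c',u',x$.
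- From sample $p$ it computes $\Psi(p)=\sum_{t\in\Lambda}\sin\Phi(t,t\tilde y)/\tan(t/2)$.
- With one fast Walsh–Hadamard transform per group it computes
$$Y_i=\frac{\tau_i}M\sum_p(-1)^{w_i\cdot p}\,\Psi(p)\qquad(i\in G).$$
It outputs $1$ for position $i$ exactly when $Y_i>\beta/2$.

Fix $i\in G\setminus B$. Condition on a frame and a vector $\tilde y$ that satisfy Lemmas 3 and 5. For every $t\in\Lambda$ we have $\|t\tilde y-ty^G\|\le110\Delta/W\le\alpha/32$. Lemma 3(b) gives $\sum_tH^G(t,t\tilde y)\ge\beta$. Since $\tan(t/2)\ge1/(2KW)$, Lemma 3(c) gives
$$\Big|\mathbb EY_i-d_i\sum_tH^G(t,t\tilde y)\Big|\le16K^2W\sqrt{2\zeta/\delta}\le\beta/4,$$
provided $\zeta_0$ is small enough. Thus $\mathbb EY_i\le\beta/4$ if $d_i=0$, and $\mathbb EY_i\ge3\beta/4$ if $d_i=1$.

For $p\ne p'$, the two vectors $u$ are independent and uniform. So $Y_i$ is an average of $M$ pairwise independent terms, each bounded by $2K^2W=O(\Delta)$. By Chebyshev's inequality, $|Y_i-\mathbb EY_i|<\beta/4$ except with probability $\delta$. The total failure probability is at most $0.01+5\delta$.

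Each group costs $2M$ queries and $O(Mk+M\log M)$ time. Summing over the groups and adding the cost of Lemma 5 gives the stated bounds. □

### 3.5 Summary of the First Result

The median attack has the locality and the tolerance of wild answers of the interpolation attack. It also has the $0/1$ queries, the noise tolerance and the near-linear running time of the Fourier attack. A majority of accurate answers was needed only in Lemma 4, and we next show how to do without it.

## 4 List Attack: $(1-\alpha)$ Fraction of Wild Answers, $O(\alpha^{-3})$ Candidates

**Theorem 2.** *Let $\Delta\ge1$ and $0<\alpha\le1/2$. There is an attack that, given $T$, makes $(\Delta^2+|T|)\,\alpha^{-O(1)}$ queries, runs in time $|T|\cdot2^{O(\log^2(\Delta/\alpha))}$, and outputs $O(\alpha^{-3})$ strings in $\{0,1\}^T$. If $f$ is $(\Delta,\alpha)$-accurate for $d$, then there is a set $B$ of size at most $\Delta^2\alpha^{-O(1)}$ with the following property. For every $T$, with probability at least $0.9$, one of the strings agrees with $d$ on at least 99% of $T\setminus B$.*

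### 4.1 The Attack

Lemma 3 needs $ty^G$ only modulo $2\pi$. The adversary can therefore search for it in a finite set whose size does not depend on $n$.

Let $\mathcal N\subset[0,2\pi)^k$ be a grid of $O(\sqrt k/\beta)^k$ points such that every vector is within distance $\beta/16$ of $\mathcal N+2\pi\mathbb Z^k$. Define the *overlap*
$$\omega(\lambda)=\big|\mathbb E_c\exp(\iota\langle\lambda,c\rangle)\big|=\prod_b|\cos\lambda_b| .$$
The overlap is 1-Lipschitz and $2\pi$-periodic, and $\omega(\lambda)\le\exp(-\|\lambda\|_{\sin}^2/2)$. Put $R=\sqrt{2\ln(32/\beta)}$, so that
$$\omega(\lambda)\ge\beta/32\quad\text{implies}\quad\|\lambda\|_{\sin}\le R. \tag{6}$$
Define $\zeta$ by
$$4\exp\big(2(2R+2)^2\big)\sqrt{2\zeta/\delta}=\beta/(16KW). \tag{7}$$
Then $1/\zeta\le\Delta^2\alpha^{-O(1)}$ and $k=O(\log(\Delta/\alpha))$. For now, $\gamma\le\delta\alpha^2/256$ is arbitrary. The adversary draws a frame and does the following.

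- **Estimation.** For $G=\emptyset$ and for each group $G$, it takes $O(\beta^{-2}\log(K|\mathcal N|))$ independent samples. It computes the empirical mean $\tilde H^G(t,\theta)$ of $\cos\Phi(t,\theta)$ for all $(t,\theta)\in\Lambda\times\mathcal N$.
- **Centers.** For each $t$, it greedily selects a maximal family of grid points that have $\tilde H^\emptyset(t,\theta)\ge3\beta/4$ and pairwise overlaps $\omega(\theta-\theta')\le\beta/8$. It keeps at most $3/\beta$ of them. The retained pairs $(t,\theta_0)$ are the *centers*.
- **Refinement.** For each center and each group $G$, it finds a point $\theta_1$ that maximizes $\tilde H^G(t,\cdot)$ over the grid points with $\|\theta_1-\theta_0\|_{\sin}\le R+1$. The center is *live for $G$* if this maximum is at least $3\beta/4$.
- **Decoding.** For each group it takes $O((KW/\beta)^2\log(K/\beta))$ fresh independent samples. For each center and each $i\in G$, it computes the empirical mean $\tilde\mu_i$ of $u_i\sin\Phi(t,\theta_1)$. The string of that center has a $1$ at position $i$ exactly when $\tilde\mu_i>\tan(t/2)\beta/4$.

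Call a center *principal* if $t=t^*$ and $\omega(ty-\theta_0)\ge\beta/16$. This notion does not depend on the group.

**Lemma 6.** *Let $G$ be a group and $i\in G\setminus B$. With probability at least $1-6\delta$, both of the following hold.*

*(a) A principal center exists, and every principal center is live for $G$.*

*(b) Every center that is live for $G$ and has $\omega(ty-\theta_0)\ge\beta/32$ outputs $d_i$ at position $i$.*

*Proof.* Assume the conclusions of Lemma 3. By Hoeffding's inequality and union bounds, each of the following two events fails with probability at most $\delta$.

- All estimates $\tilde H^\emptyset$ and $\tilde H^G$ have error at most $\beta/4$.
- For every center, $\tilde\mu_i$ has error less than $\beta/(16KW)$.

The second union bound ranges only over the centers, because the decoding samples are fresh. Assume both events.

We first show that no family is truncated. Suppose that the family for $t$ has $L$ members. The Gram matrix of the corresponding functions $c\mapsto\exp(\iota\langle\theta,c\rangle)$ has unit diagonal and off-diagonal entries of modulus at most $\beta/8$. Its norm is thus at most $1+L\beta/8$.

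By (4), $H^\emptyset(t,\theta)$ is the average over $x$ of the squared modulus of the inner product of such a function with the unit vector $c\mapsto\exp(\iota tf(q(c,x)))$. Summing over the family gives
$$L\beta/2\le\sum_\theta H^\emptyset(t,\theta)\le1+L\beta/8,$$
and hence $L<3/\beta$.

(a) Take a grid point $\theta^*$ within $\beta/16$ of $t^*y$ modulo $2\pi$. Lemma 3(b) gives $\tilde H^\emptyset(t^*,\theta^*)\ge3\beta/4$. By maximality, some center $(t^*,\theta_0)$ has $\omega(\theta^*-\theta_0)>\beta/8$. Since $\omega$ is 1-Lipschitz, this center is principal.

Now take any principal center, and a grid point $\theta$ within $\beta/16$ of $t^*y^G$ modulo $2\pi$. By Lemma 3(a) and (6),
$$\|\theta-\theta_0\|_{\sin}\le\beta/16+100\Delta/W+R\le R+1 .$$
Lemma 3(b) gives $\tilde H^G(t^*,\theta)\ge3\beta/4$, so the center is live.

(b) Here $H^G(t,\theta_1)\ge\beta/2$. By (6) and Lemma 3(a), $\|\theta_1-ty^G\|_{\sin}\le2R+2$. Lemma 3(c) and (7) now give
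$$\big|\tilde\mu_i-d_i\tan(t/2)H^G(t,\theta_1)\big|<\beta/(8KW)\le\tan(t/2)\beta/4 .$$
The threshold test therefore returns $d_i$. □

*Proof of Theorem 2.* Take $\gamma=\delta\alpha^2/256$. The bound on $|B|$ follows from (3), and there are at most $3K/\beta=O(\alpha^{-3})$ centers.

Consider the string of the first principal center, counting every position as wrong if there is none. By Lemma 6, its expected fraction of errors on $T\setminus B$ is at most $6\delta$. By Markov's inequality, this fraction exceeds 1% with probability at most $0.06$.

Finally, $\log|\mathcal N|=O(\log^2(\Delta/\alpha))$. Each group, and also $G=\emptyset$, thus costs $\Delta^2\alpha^{-O(1)}$ queries and $2^{O(\log^2(\Delta/\alpha))}$ time. □

### 4.2 Summary of the Second Result

Theorem 2 is a local analogue of the Goldreich–Levin theorem for noisy integer sums. For every fixed $\alpha>0$, its query complexity is $O(\Delta^2+|T|)$ and it has $O(\Delta^2)$ exceptions. We do not know whether the grid search can be replaced by a procedure that runs in time polynomial in $\Delta/\alpha$ with the same guarantees.

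## 5 Tight Bounds: $\Theta(\Delta^2+\epsilon^{-2})$ Queries, $\Theta(\Delta^2/\epsilon^2)$ Exceptions

We return to releases with a majority of accurate answers and prove matching upper and lower bounds.

**Theorem 3.** *Let $\Delta\ge1$ and $0<\epsilon\le1/2$. There is a targeted attack on $(\Delta,1/2+\epsilon)$-accurate releases that has $O(\Delta^2/\epsilon^2)$ exceptions, makes $O(\Delta^2+|T|+\epsilon^{-2})$ queries, and runs in time $O(\epsilon^{-2})+|T|\cdot2^{O(\log^2 2\Delta)}$.*

**Theorem 4.** *Let $\Delta\ge1$ and $0<\epsilon\le1/4$, and let $n$ be sufficiently large in terms of $\Delta$ and $\epsilon$. Consider any single-target attack on $(\Delta,1/2+\epsilon)$-accurate releases, possibly adaptive and computationally unbounded.*

*(a) For some database and accurate release, there are $\Omega(\Delta^2/\epsilon^2)$ targets on which it succeeds with probability at most $1/2$.*

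*(b) If, for every database and accurate release, it succeeds on a uniformly random target with probability at least $2/3$, then it makes $\Omega(\Delta^2+\epsilon^{-2})$ queries in the worst case.*

### 5.1 The Attack

The list attack leaves only a constant number of possibilities, so a constant number of medians can decide among them.

*Proof of Theorem 3.* Run the attack of Section 4.1 with $\alpha=1/2$ and $\gamma=\gamma_0\epsilon^2$, where $\gamma_0$ is a small absolute constant. It makes $O(\Delta^2+|T|)$ queries and produces $O(1)$ centers. By (3), $|B|=O(\Delta^2/\epsilon^2)$.

Draw $m$ fresh independent pairs $(c,c')$. *Accept* a center $(t,\theta_0)$ if the average of
$$\cos\big(t[\mathrm{med}(c)-\mathrm{med}(c')]-\langle\theta_0,c-c'\rangle\big) \tag{8}$$
over these pairs is at least $\beta^2/400$. For each group, output the bits of any accepted center that is live for it, or arbitrary bits if there is none.

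If the medians in (8) are replaced by $\langle y,c\rangle$ and $\langle y,c'\rangle$, the expression has mean $\omega(ty-\theta_0)^2$. Let $m$ be a large absolute constant, independent of $\gamma_0$. Then with probability $0.99$ these ideal averages are within $\beta^2/2000$ of their means for all centers.

Now choose $\gamma_0$ small enough and $N=O(\epsilon^{-2})$ large enough that, by Lemma 4, all $2m$ medians have error at most $\Delta$ with probability $0.99$. Such errors change (8) by at most $2\Delta/W\le\beta^2/2000$.

Each average is therefore within $\beta^2/1000$ of $\omega(ty-\theta_0)^2$. It follows that every principal center is accepted, and that every accepted center has $\omega(ty-\theta_0)\ge\beta/32$. By Lemma 6, each $i\in T\setminus B$ is recovered except with probability $0.02+6\delta$. □

### 5.2 The Lower Bounds

Part (b) combines the standard defense by independent noise [3, 4] with a biased version of the two-database curator mentioned in [6].

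*Proof of Theorem 4.* (a) Let $s\ge2$ be the largest even integer not exceeding $(3\Delta/(8\epsilon))^2$. Let $d$ and $d'$ be the indicators of two disjoint sets of size $s/2$, with true answers $a$ and $a'$. Then $Z=a(q)-a'(q)$ is distributed as $\mathrm{Bin}(s,1/2)-s/2$. Chebyshev's inequality gives $\Pr[|Z|\le\sqrt s]\ge3/4$.

The interval $[-2\Delta,2\Delta]$ contains at least $3\Delta$ integers, and $[-\sqrt s,\sqrt s]$ contains at most $3\sqrt s$. Since $Z$ is symmetric and unimodal,
$$\Pr[|Z|\le2\Delta]\ge\tfrac34\min(1,\Delta/\sqrt s)\ge2\epsilon .$$
Let $f$ equal $(a+a')/2$ when $|Z|\le2\Delta$, equal $a$ when $Z>2\Delta$, and equal $a'$ when $Z<-2\Delta$. This release is $(\Delta,1/2+\epsilon)$-accurate for both databases.

At each of the $s$ positions where the databases differ, the attack succeeds with probability at most $1/2$ for one of them. So one of the two databases has at least $s/2$ such positions.

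(b) Suppose the attack makes at most $Q$ queries. Choose $d$ and the target $i$ uniformly.

First let $f(q)=a(q)+\mathcal G_q$, where the $\mathcal G_q$ are independent centered Gaussians of standard deviation $\Delta/3$. As $n\to\infty$, this release is $(\Delta,3/4)$-accurate with probability $1-o(1)$. The attack thus succeeds with probability at least $2/3-o(1)$.

Condition on $i$ and on the other bits of $d$. Each new query adds at most $9/(2\Delta^2)$ to the Kullback–Leibler divergence between the transcripts for $d_i=0$ and $d_i=1$. Pinsker's inequality bounds the success probability by $1/2+O(\sqrt Q/\Delta)$. Hence $Q=\Omega(\Delta^2)$. This also settles the case $\epsilon>1/8$.

For $\epsilon\le1/8$, let $f$ answer each query independently, exactly according to $d$ with probability $1/2+2\epsilon$, and according to the complement $\bar d$ otherwise. This release is $(\Delta,1/2+\epsilon)$-accurate with probability $1-o(1)$.

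Condition on $i$ and on the unordered pair $\{d,\bar d\}$. Recovering $d_i$ means deciding which member of the pair is the database. Each new query contributes $O(\epsilon^2)$ to the divergence between the two cases, so Pinsker's inequality gives $Q=\Omega(\epsilon^{-2})$. □

### 5.3 Summary of the Third Result

For $\epsilon\le1/4$ and large $n$, we have determined how much protection a $(\Delta,1/2+\epsilon)$-accurate release can offer. It can hide $\Theta(\Delta^2/\epsilon^2)$ records, and it can force an adversary to spend $\Theta(\Delta^2+\epsilon^{-2})$ queries on one of the others. Neither quantity grows with the population.
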